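# Invisible Errors Expose Gradients: Instance-Wise Optimality of the Gradient KL Bound for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Khelifa, Turner and Venkataramanan bound the KL error of a diffusion model by $G/2$, where $G$ is the energy of the gradient component of the score error. They ask which gradient errors reach the endpoint, expecting that diffusion dissipates some of them and that the bound can be refined accordingly. We show that their bound is optimal, constant included, on each of the fine-scale errors that diffusion would dissipate. Let $d\ge2$ and let the noise be small relative to the spread of the data. For *every* bounded gradient error with a small potential, adding a suitable solenoidal error brings the KL divergence within $\varepsilon$ of $G/2$, and adding another brings it below $\varepsilon$. Either solenoidal error alone leaves all marginals exact. The thresholds do not depend on the dimension. More generally, whatever a critic of small amplitude detects can be realized at the endpoint. Finally, we quantify the cost of this effect by a refined upper bound that involves the product of the potential and the solenoidal field, and we give a matching example.

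## 1 Introduction

The score error $e$ of a diffusion model splits into a gradient part $\Pi e$ and a solenoidal part. A purely solenoidal error does not change the marginals of the reverse diffusion [2]. Khelifa, Turner and Venkataramanan [1] turn this observation into the bound

$$\mathrm{KL}(p^\star\,\|\,\hat p)\le \tfrac12 G,\qquad G=\int\|\Pi e_\tau\|^2_{L^2(p_\tau)}\,d\tau .\tag{1}$$

They leave open which gradient components affect the endpoint, and suggest that an answer would sharpen (1) [1, Section 5].

There seems to be much room for improvement. The error $\nabla(n^{-1}\cos nx_1)$ has energy of order one, but it perturbs the density only by $O(1/n)$. One might therefore hope to replace $G$ by a negative Sobolev norm, or by a smoothed norm, of $\Pi e$.

> *Given the target and the entire gradient component of the error, how much better than (1) can a bound be?*

For fine-scale errors at low noise, it can be no better. Without a solenoidal error, diffusion undoes the small density fluctuations that such an error creates. A solenoidal error can collect these fluctuations before they decay and accumulate them.

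**Contributions.**

- **A lower bound for each critic.** If a critic of small amplitude has value $J$ in the variational objective of [1], then some error with the same gradient component has KL divergence at least $J/2-\varepsilon$. The output can even be steered to any law that is no easier to distinguish from the target than $\mathcal N(\sqrt J,1)$ is from $\mathcal N(0,1)$ (Theorem 3.1).
- **The best possible bound for two-scale errors.** For a sum of a fine-scale and a coarse-scale error, we compute the worst case over the solenoidal component. The fine part counts with its full energy, and the coarse part does not count (Corollary 3.2).
- **A sharp refinement that uses the solenoidal error.** For $e=\nabla\varphi+u$ with $\varphi$ and $\partial_\tau\varphi$ small, $G$ can be replaced by $GB/(G+B)$, where $B$ is the gradient energy of $2\varphi u$. An explicit example matches this expression (Theorem 4.1).

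**Related work.** Dupuis et al. [3, Proposition 3.1] use a Schrödinger bridge to construct a score for which the Girsanov bound is nearly tight over long horizons. That argument chooses the error. Here the gradient component is prescribed, and only the component that (1) ignores is chosen. The same paper obtains time-decaying weights under regularity assumptions on the network.

The lower bound of [4] is proportional to an observability coefficient, which must be estimated separately. Luo, Yao and Li [5] show that guidance activates solenoidal errors by changing the reference density. Our sampler is unguided.

The closest mechanism is due to Vergassola and Avellaneda [6], who show by multiscale expansions that potential and solenoidal flows together create a large-scale drift. We show that, at low noise, this interaction can be made optimal for an arbitrary small potential with bounded gradient. Appendix A credits the other ideas we use.

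**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(p_\tau)$, $\|\cdot\|_\infty$ for the supremum norm, and $\|\cdot\|_q$ for Lebesgue norms on $\mathbb R$. The variable $N$ is standard normal, with density $\gamma$ and distribution function $\Phi$. The image of a law $\rho$ under a Markov kernel $K$ is $\rho K$.

## 2 Background

**Forward and reverse diffusions.** Let $\mu$ be a compactly supported data law on $\mathbb R^d$, $d\ge2$. Its noised marginals are $\mu*\mathcal N(0,sI)$ for $s\in[t_0,T]$, with $t_0>0$. Variance-preserving schedules reduce to this case by rescaling space and time. The rescaling preserves KL divergences, the decomposition of errors and the right side of (1).

We choose units with $T-t_0=1$, use reverse time $\tau=T-s\in[0,1]$, and set $p_\tau=\mu*\mathcal N(0,(T-\tau)I)$. The learned reverse process is

$$dX_\tau=(\nabla\log p_\tau+e_\tau)(X_\tau)\,d\tau+dB_\tau,\qquad X_0\sim p_0.\tag{2}$$

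Let $\hat p[e]$ be the law of $X_1$, and let $\mathcal K(e)=\mathrm{KL}(p_1\|\hat p[e])$.

**Solenoidal errors and critics.** Write $\operatorname{div}_p v=p_\tau^{-1}\nabla\cdot(p_\tau v)$, and let $\mathcal S$ be the set of errors $u$ with $\operatorname{div}_p u=0$. Let $\Pi$ be the orthogonal projection onto the closure of $\{\nabla f:f\in C_c^\infty\}$ in $L^2(p_\tau)$. Then $\Pi(e+u)=\Pi e$ for $u\in\mathcal S$. The diagnostic of [1] maximizes, over scalar critics $\psi$, the objective

$$J_e(\psi)=\int_0^1\big(2\langle\nabla\psi_\tau,e_\tau\rangle-\|\nabla\psi_\tau\|^2\big)\,d\tau\le G .$$

**Assumptions.** All errors, potentials and critics belong to $C_c^\infty([0,1]\times\mathbb R^d)$. The regularity assumptions of [1] then hold (Appendix B.1). Section 3 also requires smallness of

$$\eta=\sqrt d\,\max_\tau\big(\mathbb E|X-X'|^{-3/2}\big)^{2/3},\qquad X,X'\ \text{i.i.d. with law }p_\tau .$$

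**Role of the assumption on $\eta$.** In the original units, $\eta$ is the size $\sqrt{d(T-t_0)}$ of the noise divided by a typical distance between two samples. Anderson's inequality gives $\eta\le C\sqrt{(T-t_0)/t_0}$ for every $\mu$. For every atomless $\mu$, dominated convergence gives $\eta\to0$ as $T\to0$ with $T/t_0$ fixed.

## 3 Endpoint Effect of Gradient Errors: Fine and Coarse Components

For $m\ge0$, define

$$\mathcal B(m)=\{\mathcal N(m,1)K:\ K\text{ a Markov kernel from }\mathbb R\text{ to }\mathbb R^d,\ \mathcal N(0,1)K=p_1\}.$$

These are the laws that are at most as distinguishable from $p_1$ as a Gaussian shift of size $m$, in Blackwell's order [8, 9]. For example, for any event $E$, some $q\in\mathcal B(m)$ has $q(E)=\Phi(\Phi^{-1}(p_1(E))+m)$.

**Theorem 3.1.** *For every $M\ge1$ and $\varepsilon>0$ there is $\theta>0$, depending only on $M$ and $\varepsilon$, with the following property. Suppose that*

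$$\eta\le\theta,\qquad\|e\|_\infty\le M,\qquad\|\nabla\psi\|_\infty\le M,\qquad\|\psi\|_\infty\le\theta,\qquad J:=J_e(\psi)\ge0 .$$

*Then:*

*(i) For every $q\in\mathcal B(\sqrt J)$ there is $u\in\mathcal S$ with $\mathrm{TV}(\hat p[e+u],q)\le\varepsilon$.*

*(ii) $\displaystyle\sup_{u\in\mathcal S}\mathcal K(e+u)\ge J/2-\varepsilon$.*

The theorem assumes no periodicity, no bound on time derivatives, and nothing about where the energy is located. Taking the potential of the error as the critic gives matching upper and lower bounds.

**Corollary 3.2.** *For every $M\ge1$ and $\varepsilon>0$ there is $\theta=\theta(M,\varepsilon)>0$ with the following property. Let $\eta\le\theta$ and $e=\nabla\varphi+v$, where*

$$\|e\|_\infty\le M,\qquad\|\nabla\varphi\|_\infty\le M,\qquad\|\varphi\|_\infty\le\theta,\qquad\int_0^1\|\operatorname{div}_pv\|\,d\tau\le\theta .$$

*Then*

$$\inf_{u\in\mathcal S}\mathcal K(e+u)=0,\qquad\Big|\sup_{u\in\mathcal S}\mathcal K(e+u)-\frac12\int_0^1\|\nabla\varphi\|^2d\tau\Big|\le\varepsilon .$$

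Take $v=0$. Any valid upper bound that depends only on the target and on $\Pi e$ must then be at least $G/2-\varepsilon$ **on each of these instances**. This rules out general refinements that discount high frequencies or cancellations in time.

**Mechanism.** A fast solenoidal field can imitate any Markov kernel that preserves $p_\tau$. We use it to keep averaging the density ratio along the level sets of $W=F+\psi$, where $F$ is a slowly varying Gaussian random field. The values of $W$ come from $F$, so $W$ is nearly standard normal. Its gradient comes from $\psi$, and the randomness of $F$ spreads the energy of $\psi$ evenly over the levels. The law of $W(X_\tau)$ is then close to $\mathcal N(m(\tau),1)$, where

$$m'=\langle\nabla\psi,e\rangle-\tfrac12\|\nabla\psi\|^2\,m,\qquad m(0)=0.\tag{3}$$

Replacing $\psi$ by $\psi/m$ makes $(m^2)'$ equal to the integrand of $J_e(\psi)$. Appendix B.2 gives the proof.

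**Remarks.**

1. *Coarse errors are where (1) is loose.* Let $\mu$ be a smooth density dilated by a factor $L$, and let $v=\nabla(L\chi(\cdot/L))$, with $\chi$ supported where the undilated density is positive. Then $\operatorname{div}_pv=O(1/L)$ and $\eta=O(1/L)$. So $\sup_u\mathcal K(v+u)\to0$ as $L\to\infty$, while $G$ stays of order one.

2. *Meaning of the diagnostic.* In [1], a fitted critic gives a lower estimate of an upper bound. For critics of small amplitude, Theorem 3.1 makes it a lower bound on the worst KL divergence among models with the same gradient error.

3. *Longer schedules.* By Lemma B.2, a solenoidal error can reset the marginal, up to any tolerance, at the start of a time window. The lower bounds therefore apply to the final low-noise window of any schedule.

4. *The hypothesis on $\eta$ cannot be dropped.* Let $\mu$ be a point mass, and let the error be solenoidal for $s\in[t_0,t_1]$. The Gaussian Poincaré inequality contracts the $\chi^2$ divergence by a factor $t_0/t_1$ on this window, whatever the solenoidal field is. By Lemma B.1, earlier bounded errors are forgotten as $t_0/t_1\to0$.

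## 4 From Worst-Case Errors to a Refined Bound

A bound that discounts fine-scale errors must use information about the solenoidal component. The relevant quantity is the product $\varphi u$, which need not be solenoidal.

**Theorem 4.1.** *Let $e=\nabla\varphi+u$ with $u\in\mathcal S$ and $\|\nabla\varphi\|_\infty\le M$. Set $\delta=\|\varphi\|_\infty+\|\partial_\tau\varphi\|_\infty$ and*

$$G=\int_0^1\|\nabla\varphi\|^2d\tau,\qquad S=\int_0^1\|u\|^2d\tau,\qquad B=4\int_0^1\|\Pi(\varphi u)\|^2d\tau .$$

*(i) There is $C=C(M,d,t_0)$ such that, for every target and with the convention $0/0=0$,*

$$\mathcal K(e)\le\frac12\,\frac{GB}{G+B}+C\delta\le\min\Big\{\frac G2,\ 2\delta^2S\Big\}+C\delta .$$

*(ii) Let $\mu$ be the point mass at $0\in\mathbb R^2$, and let $G_0,B_0>0$. There are errors $e_n=\nabla\varphi_n+u_n$ with $\sup_n\|\nabla\varphi_n\|_\infty<\infty$, $\delta_n=O(1/n)$, $S_n=O(n^2)$, $G_n\to G_0$, $B_n\to B_0$ and*

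$$\liminf_n\mathcal K(e_n)\ge\frac12\,\frac{G_0B_0}{G_0+B_0}\Big(1-(t_0/T)^{1+B_0/G_0}\Big).$$

With $u=0$, part (i) confirms that a gradient error with small $\delta$ is harmless by itself. Exposing it requires solenoidal energy of order $\delta^{-2}$, and part (ii) shows that this order can suffice. The last factor in (ii) tends to one as $t_0/T\to0$, so the leading term of (i) is sharp for every ratio $B/G$.

## 5 Discussion and Future Work

At low noise, the gradient component does not determine whether a fine-scale error reaches the endpoint. The solenoidal component can move its effect between zero and the full value of (1).

The solenoidal fields of Theorem 3.1 are adversarial, and we do not claim that training produces them. The proof gives no bound on their size, and we have not made $\theta$ explicit. It remains open whether energy $O(\delta^{-2})$ suffices for every potential, as it does in Theorem 4.1(ii). Corollary 3.2 also leaves open the exact worst case for errors at intermediate scales.

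## References

[1] N. B. Khelifa, R. E. Turner, R. Venkataramanan. Diffusion models observe only gradients: a geometric perspective on score matching errors. arXiv:2606.06179, 2026.

[2] C. Horvat, J.-P. Pfister. On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. ICLR, 2024.

[3] B. Dupuis, T. Farghly, M. Haddouche, A. Durmus, U. Simsekli. Tightening the score matching gap for diffusion models. arXiv:2607.04442, 2026.

[4] N. B. Khelifa, R. E. Turner, R. Venkataramanan. Quantifying error propagation and model collapse in diffusion models. arXiv:2602.16601, 2026.

[5] P. Luo, Y. Yao, B. Li. Guidance-induced activation of score estimation errors in diffusion models. arXiv:2611.28451, 2026.

[6] M. Vergassola, M. Avellaneda. Scalar transport in compressible flow. Physica D 106, 1997.

[7] Y. Brenier, W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. Calc. Var. PDE 16, 2003.

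[8] D. Blackwell. Equivalent comparisons of experiments. Ann. Math. Statist. 24, 1953.

[9] J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. J. R. Stat. Soc. B 84, 2022.

[10] K. Cohen. *The Theory of Isotope Separation as Applied to the Large-Scale Production of U-235.* McGraw-Hill, 1951.

[11] P. Constantin, A. Kiselev, L. Ryzhik, A. Zlatoš. Diffusion and mixing in fluid flow. Ann. of Math. 168, 2008.

[12] M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems.* Springer, 3rd ed., 2012.

[13] R. Kaufman. On Hausdorff dimension of projections. Mathematika 15, 1968.

[14] Y. Peres, W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. Duke Math. J. 102, 2000.

[15] D. Geman, J. Horowitz. Occupation densities. Ann. Probab. 8, 1980.

[16] A. Jones, B. Leimkuhler. Adaptive stochastic methods for sampling driven molecular systems. J. Chem. Phys. 135, 2011.

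## Appendix A. Extended Related Work

**Separation and mixing.** Our construction was guided by countercurrent isotope separation, in which circulation multiplies a small local enrichment. In that analogy, (1) is Dirac's bound on separative power, and the rescaling $\psi/m$ corresponds to an ideal cascade [10]. The infimum in Corollary 3.2 reflects the known fact that incompressible flows enhance relaxation [11]. Fast averaging along level sets is classical [12].

**Tools.** Lemma B.2 rests on the approximation theorem of [7]. Lemma B.3 uses the Fourier energy method for projections and occupation densities [13, 14, 15]. The example in Theorem 4.1(ii) is a Gaussian-weighted version of the shear flow in [6, Section 4.1], and it has the form of an adaptive thermostat [16]. The average of the product $\varphi u$ appears in [6] as the leading term of the effective velocity.

## Appendix B. Proofs of Main Results

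### B.1 Preliminary results

Since $\mu$ has compact support, $p_\tau$ has Gaussian tails, and the spatial derivatives of $\log p_\tau$ of order at least two are bounded. Let $D=\partial_\tau+\frac12\nabla\log p_\tau\cdot\nabla$. From $\partial_\tau p=-\frac12\Delta p$ we get $\frac d{d\tau}\int pf=\int p\,Df$.

Let $r_\tau$ be the density of $X_\tau$ in (2) with respect to $p_\tau$, and let $\ell=\log r$. The Fokker–Planck equation becomes

$$\partial_\tau r=\tfrac12\Delta r-e\cdot\nabla r-(\operatorname{div}_pe)\,r,\qquad\text{equivalently}\qquad Dr=\operatorname{div}_p\big(\tfrac12\nabla r-re\big).\tag{4}$$

The lower-order coefficients in the first form are smooth and compactly supported. Hence $r$, $1/r$ and the derivatives of $r$ are bounded. This implies assumptions (A1)–(A4) of [1] and justifies the integrations by parts below.

**Lemma B.1.** *Let $e=g+u$ with $\|g\|_\infty\le M$ and $u\in\mathcal S$.*

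*(a) If $w-1\in C_c^\infty$, then*

$$-\frac d{d\tau}\int pw\ell=-\int p\,\ell\,Dw+\big\langle\nabla w-w\nabla\ell,\ \tfrac12\nabla\ell-e\big\rangle .$$

*In particular, $\mathcal K(e)=\int_0^1\big(\langle\nabla\ell,g\rangle-\frac12\|\nabla\ell\|^2\big)d\tau$.*

*(b) For $\alpha\in\{2,-1\}$, the quantity $\exp(-M^2\tau)\int pr^\alpha$ is nonincreasing. For $\alpha=2$, this holds from any starting time and any initial ratio in $L^2(p)$.*

*(c) $\|\ell_\tau\|\le\exp(M^2/2)$ and $\mathcal K(e)\le\exp(M^2/2)\,\mathrm{TV}(p_1,\hat p[e])^{1/2}$.*

*Proof.* For (a), multiply (4) by $w/r$ and integrate by parts. The case $w=1$ is the entropy identity used in [1].

For (b), we have $\alpha(\alpha-1)=2$ and $\langle u,\nabla r^\alpha\rangle=0$. Thus

$$\frac d{d\tau}\int pr^\alpha=\int pr^\alpha\big(2g\cdot\nabla\ell-|\nabla\ell|^2\big)\le M^2\int pr^\alpha .$$

The extension to initial ratios in $L^2$ follows by approximation.

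For (c), use $\ell^2\le r+r^{-1}-2$ for the first claim. For the second, use $-\ell\le(1-r)_+r^{-1/2}$ and Cauchy–Schwarz. ∎

A *stirred process* starts from $p_0$ and follows (2), except at finitely many times $\tau\in[0,1]$. At each such time it jumps according to a Markov kernel that preserves $p_\tau$.

**Lemma B.2.** *The final law of a stirred process lies in the total variation closure of $\{\hat p[e+u]:u\in\mathcal S\}$.*

*Proof.* We use the following result [7]. Let $d\ge2$ and let $U$ be uniform on $(0,1)^d$. Every law on $(0,1)^d\times(0,1)^d$ with uniform marginals is a weak limit of laws of $(U,\Psi(U))$, where $\Psi$ is the time-one flow of a divergence-free field in $C_c^\infty((0,1)\times(0,1)^d)$.

Consider a jump with kernel $K$ at a time $\tau_0<1$, applied to an absolutely continuous law $\rho$. The Knothe–Rosenblatt map is a smooth diffeomorphism that sends $p_{\tau_0}$ to the uniform law on the cube. Pull the above flows back by this map, and approximate $d\rho/dp_{\tau_0}$ in $L^1(p_{\tau_0})$ by bounded continuous functions. This gives fields $v\in C_c^\infty((0,1)\times\mathbb R^d)$ with $\nabla\cdot(p_{\tau_0}v)=0$, whose flows $\Psi$ make $\Psi_\#\rho$ arbitrarily close to $\rho K$ in the weak topology. Set

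$$u_\tau=\frac1h\,\frac{p_{\tau_0}}{p_\tau}\,v\Big(\frac{\tau-\tau_0}h,\cdot\Big),$$

which belongs to $\mathcal S$.

Fix $\tau_0<\tau_1<\tau_2$, where $\tau_2$ is the next jump time or $1$. As $h\to0$, Grönwall's inequality shows that the process with error $e+u$, started from $x$, is close to $\Psi(x)$ in probability at time $\tau_0+h$. The drift of (2) is globally Lipschitz, so the law at time $\tau_1$ is weakly close to that of the stirred process.

The transition kernel of (2) from $\tau_1$ to $\tau_2$ is Lipschitz from $\mathbb R^d$ to total variation. Indeed, solutions from $x$ and $x'$ can be merged by an extra drift of size $O(|x-x'|)$, and Girsanov's theorem applies. So the laws at time $\tau_2$ are close in total variation. Since Markov kernels contract total variation, we can treat the jumps one after another.

It remains to treat a jump $K$ at time $1$, with resulting law $q$. Let $P$ be the error-free transition from $1-h$ to $1$, and let $P^*$ add $\mathcal N(0,hI)$ noise. Replace the jump by $PKP^*$ at time $1-h$. This kernel preserves $p_{1-h}$. By Girsanov's theorem, the new final law is within $\|e\|_\infty\sqrt h$ of $qP^*P$. The kernel $P^*P$ is $p_1$-reversible, and its displacement tends to zero in probability. It therefore converges strongly to the identity on $L^1(p_1)$, so $qP^*P\to q$ in total variation. ∎

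**Lemma B.3.** *Fix a time $\tau$ and write $p=p_\tau$. Let $\eta\le\theta\le1\le M$, $|e|\le M$, $|\nabla\psi|\le M$ and $|\psi|\le\theta$. There is a smooth $W:\mathbb R^d\to\mathbb R$, of polynomial growth together with its derivatives, with the following property. The images under $W$ of the measures $p$, $|\nabla W|^2p$ and $(e\cdot\nabla W)p$ have densities $\nu$, $a$ and $c$, and*

$$\|\nu-\gamma\|_4+\big\|a-\|\nabla\psi\|^2\gamma\big\|_4+\big\|c-\langle\nabla\psi,e\rangle\gamma\big\|_4\le CM^2\theta^{3/8},$$

*where $C$ is an absolute constant.*

*Proof.* Let $F$ be the centered Gaussian field with covariance $k=\exp(-y)$, where $y=\theta|x-x'|^2/(2d)$. Then $F(x)\sim\mathcal N(0,1)$ and $\mathbb E|\nabla F(x)|^2=\theta$. The field is smooth. By stationarity and Borel–Cantelli, it and its derivatives almost surely grow at most polynomially. Put $W=F+\psi$.

Since $(1-k)^{-1}\le1+1/y$, independent $X,X'\sim p$ satisfy

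$$\mathbb E\big[(1-k(X,X'))^{-3/4}-1\big]\le\mathbb E\,y^{-3/4}\le(2\theta)^{3/4}.\tag{5}$$

We use the Sobolev inequality $\|v\|_4^2\le C\int|\omega|^{1/2}|\hat v(\omega)|^2d\omega$ for finite signed measures $v$ on $\mathbb R$. When the right side is finite, $v$ has a density.

*Deterministic weights.* For a bounded function $w$, let $v_w=W_\#(wp)$. Its mean has density $\bar v_w(z)=\int\gamma(z-\psi)\,wp$, so

$$\Big\|\bar v_w-\gamma\int wp\Big\|_4\le C\theta\|w\|_\infty .$$

Since $F(x)-F(x')$ has variance $2(1-k)$ and $k\ge0$,

$$\operatorname{Var}\hat v_w(\omega)\le\|w\|_\infty^2\,\mathbb E\big[\exp(-\omega^2(1-k))-\exp(-\omega^2)\big].$$

Now $\int|\omega|^{1/2}\exp(-t\omega^2)\,d\omega=\Gamma(3/4)\,t^{-3/4}$. With (5), this gives

$$\mathbb E\Big\|v_w-\gamma\int wp\Big\|_4\le C\|w\|_\infty\theta^{3/8}.\tag{6}$$

*The weight $|\nabla F|^2$.* Let $v_*=W_\#(|\nabla F|^2p)$. For $x\ne x'$, let $Y=(F(x)-F(x'))/\sqrt{2(1-k)}$. The conditional expectation of $|\nabla F(x)|^2|\nabla F(x')|^2$ given $Y$ is a polynomial in $Y$ of degree at most four. Its $L^2$ norm is at most $C\theta^2$. Expand it in Hermite polynomials and use $\mathbb E[\mathrm{He}_j(Y)\exp(itY)]=(it)^j\exp(-t^2/2)$. This yields

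$$\mathbb E|\hat v_*(\omega)|^2\le C\theta^2\,\mathbb E\exp\big(-\omega^2(1-k)/2\big).$$

By (5), $\mathbb E\|v_*\|_4\le C\theta$.

*Conclusion.* Both $|\nabla W|^2-|\nabla\psi|^2$ and $e\cdot\nabla W-e\cdot\nabla\psi$ are bounded in absolute value by

$$2M|\nabla F|+|\nabla F|^2\le M\sqrt\theta+(1+M/\sqrt\theta)\,|\nabla F|^2 .$$

Their contributions to $a$ and $c$ thus have expected $L^4$ norm at most $CM\sqrt\theta$. Apply (6) with $w=1$, $w=|\nabla\psi|^2$ and $w=e\cdot\nabla\psi$. The claimed bound then holds in expectation, hence for some realization of $F$. ∎

**Lemma B.4.** *Let $W$ be measurable with polynomial growth, let $p=p_\tau$, and let $t>0$. There is a $p$-preserving Markov kernel that sends each law $rp$ with $r\in L^2(p)$ to a law $\beta(W)p$, where $\beta\ge0$ and $\beta'\in L^2(\mathbb R)$. For every $f$ with $f'\in L^2(\mathbb R)$,*

$$\langle\beta(W)-r,\ f(W)\rangle=-t\int_{\mathbb R}\beta'f' ,\qquad\text{and}\qquad\|\beta(W)\|^2+2t\|\beta'\|_2^2\le\|r\|^2.\tag{7}$$

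*Proof.* The absolutely continuous functions $\beta$ with $\beta'\in L^2(\mathbb R)$ form a Hilbert space with squared norm $\|\beta(W)\|^2+t\|\beta'\|_2^2$. Let $\beta$ be the unique minimizer of $\|\beta(W)-r\|^2+t\|\beta'\|_2^2$. The identity in (7) is the first-order condition. Taking $f=\beta$ gives the inequality.

The map $r\mapsto\beta(W)$ is linear and self-adjoint on $L^2(p)$, and it fixes constants. If $r\ge0$, then $\beta_+$ costs no more than $\beta$, so $\beta\ge0$. The map is therefore a symmetric Markov operator, and it is given by a $p$-preserving kernel. ∎

### B.2 Proof of Theorem 3.1

We first make (3) rigorous.

**Proposition B.5.** *Fix $M\ge1$, $\varepsilon>0$ and a finite set $\mathcal F\subset C_c^\infty(\mathbb R)$. There is $\theta=\theta(M,\varepsilon,\mathcal F)>0$ with the following property. Let $\eta\le\theta$, $\|e\|_\infty\le M$, $\|\nabla\psi\|_\infty\le M$ and $\|\psi\|_\infty\le\theta$, and let $m$ solve (3). Then there are a stirred process $X$ and a statistic $Z$, standard normal under $p_1$, such that*

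$$|\mathbb Ef(Z(X_1))-\mathbb Ef(N+m(1))|\le\varepsilon\qquad\text{for all }f\in\mathcal F .$$

*Proof.* We use parameters $R\ge1$, $\kappa$, $\varpi$, $n$ and $h$, to be chosen in this order. Constants $C_0$ depend only on $(M,\mathcal F)$, and constants $C_1$ only on $(M,\mathcal F,R)$. The symbol $o(1)$ denotes a quantity that vanishes as $\varpi\to0$ for fixed $(M,\mathcal F,R)$, uniformly in everything else. Put $\bar a=\|\nabla\psi_\tau\|^2$ and $\bar c=\langle\nabla\psi_\tau,e_\tau\rangle$.

*Step 1: Test functions.* Consider the scalar diffusion

$$dY=(\bar c-\tfrac12\bar aY)\,d\tau+\sqrt{\bar a}\,dB .$$

It carries $\mathcal N(0,1)$ at time $0$ to $\mathcal N(m(1),1)$ at time $1$. For $f\in\mathcal F$, let $\zeta(\tau,z)=\mathbb E[f(Y_1)\mid Y_\tau=z]$. The $z$-derivatives of $\zeta$ are bounded by those of $f$.

Let $\zeta_R=\chi(z/R)\zeta$, where $\chi$ is a smooth cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. By the backward equation for $\zeta$, the residual

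$$E_R=\partial_\tau\zeta_R+\bar c\,\zeta_R'+\tfrac12\bar a\,(\zeta_R''-z\zeta_R')$$

satisfies $|E_R|\le C_0\mathbf 1\{R\le|z|\le2R\}$. Define $\xi$ by $\xi(\tau,\Phi(z))=\zeta_R(\tau,z)$. The functions $\xi$, $\xi'$ and $\partial_\tau\xi$ are bounded by $C_1$ and are $C_1$-Lipschitz in the second variable.

*Step 2: Coordinates.* Choose $\theta$ so that the bound in Lemma B.3 is at most $\varpi$. Split $[0,1]$ into $n$ equal blocks. On a block that starts at $\tau_0$, take $W$ from Lemma B.3 at time $\tau_0$.

Let $\Xi_\tau$ be the flow of $\dot x=\frac12\nabla\log p_\tau(x)$ from time $\tau_0$. It carries $p_{\tau_0}$ to $p_\tau$. Put $W_\tau=W\circ\Xi_\tau^{-1}$. Then $DW_\tau=0$, and $W_\tau$ has density $\nu$ under $p_\tau$ throughout the block.

Let $a_\tau$ and $c_\tau$ be the densities of the images of $|\nabla W_\tau|^2p_\tau$ and $(e_\tau\cdot\nabla W_\tau)p_\tau$ under $W_\tau$. Uniformly in space, the Jacobian of $\Xi_\tau$ is $I+O(1/n)$ and $e_\tau\circ\Xi_\tau=e_{\tau_0}+O(1/n)$. Hence

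$$|a_\tau-a|+|c_\tau-c|\le O(1/n)\,(\nu+a),$$

with a constant that does not depend on $W$. Since $\bar a$ and $\bar c$ are continuous, we can choose $n$ so that, at all times,

$$\|\nu-\gamma\|_4+\|a_\tau-\bar a\gamma\|_4+\|c_\tau-\bar c\gamma\|_4\le2\varpi .\tag{8}$$

Let $H$ be the distribution function of $\nu$. Then $V_\tau=H(W_\tau)$ is exactly uniform under $p_\tau$. Set $Z=\Phi^{-1}(V_1)$. Mollify $H$ to obtain $\tilde H$ with $\|\tilde H-H\|_\infty\le\varpi/n$ and $\|\tilde H'-\nu\|_4\le\varpi$, and put

$$Q(\tau,x)=\xi\big(\tau,\tilde H(W_\tau(x))\big).$$

As $\nu$ and $\gamma$ are probability densities, (8) gives $\|\nu-\gamma\|_1=2\int(\gamma-\nu)_+=o(1)$. Thus $\|\tilde H-\Phi\|_\infty=o(1)$.

*Step 3: The stirred process.* Divide each block into steps of length $h$. We use two kinds of jumps.

- At each boundary between blocks, redraw $x$ from $p_\tau$, conditioned on the new coordinate $V_\tau$ taking the value of the old one. This preserves $p_\tau$, because both coordinates are uniform.
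- At the start of each step $j$, after any redraw, apply Lemma B.4 with $W_\tau$ and $t=\kappa h$. Write $\beta_j(W_\tau)$ for the resulting density ratio.

A $p_\tau$-preserving kernel does not increase $\|r\|$. So Lemma B.1(b) and (7) give $\|r_\tau\|^2\le\exp(M^2)$ and $2\kappa\sum_jh\|\beta_j'\|_2^2\le\exp(M^2)$. By Cauchy–Schwarz,

$$\|r_\tau\|\le C_0,\qquad\sum_jh\|\beta_j'\|_2\le C_0\kappa^{-1/2}.\tag{9}$$

*Step 4: Contribution of the jumps to $\mathbb EQ$.* A redraw preserves the value of $V$, so it changes $Q$ by at most $C_1\varpi/n$. By (7), the jump at step $j$ changes $\mathbb EQ$ by at most $C_1\kappa h\|\beta_j'\|_2$. The total over all jumps is at most $C_1(\varpi+\sqrt\kappa)$.

*Step 5: Contribution of the diffusion.* The space-time generator of (2) is

$$\mathcal AQ=DQ+e\cdot\nabla Q+\tfrac12\operatorname{div}_p\nabla Q .$$

On each block, $\mathcal AQ$ is continuous, has polynomial growth, and does not depend on $h$. By (9), the moments of $X_\tau$ are bounded uniformly in $h$. Increments within a step are $O(\sqrt h)$ in $L^2$. By Dynkin's formula, step $j$ therefore contributes $h\langle\beta_j(W_\tau),\mathcal AQ\rangle$, evaluated at the start of the step, up to remainders whose sum vanishes as $h\to0$.

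Write $\beta=\beta_j$. Since $DW_\tau=0$, integration by parts gives

$$\langle\beta(W_\tau),\mathcal AQ\rangle=\int_{\mathbb R}\beta\,\big[\partial_\tau\xi(\tilde H)\,\nu+\xi'(\tilde H)\tilde H'c_\tau\big]-\frac12\int_{\mathbb R}\beta'\,\big[\xi'(\tilde H)\tilde H'a_\tau\big].\tag{10}$$

This is immediate when $\beta'\in C_c^\infty$. It extends to our $\beta$ because both sides are continuous for the norm $|\beta(0)|+\|\beta'\|_2$.

For small $\varpi$, both brackets in (10) are supported in $I=[-3R,3R]$, and $\nu(I)\ge1/2$. Since $\beta\ge0$ and $\int\beta\nu=1$, it follows that

$$\sup_I\beta\le2+\sqrt{6R}\,\|\beta'\|_2 .$$

By (8), Hölder's inequality and the identity $\xi'(\Phi)\gamma=\zeta_R'$, the two brackets are within $o(1)$ in $L^2(I)$ of $(\partial_\tau\zeta_R+\bar c\zeta_R')\gamma$ and $\bar a\zeta_R'\gamma$, respectively. Substitute these and integrate by parts on $\mathbb R$. The main term becomes $\int\beta E_R\gamma$. Replacing $\gamma$ by $\nu$ in it, we obtain

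$$\langle\beta(W_\tau),\mathcal AQ\rangle=\int\beta E_R\,\nu+o(1)\,(1+\|\beta'\|_2).$$

By Cauchy–Schwarz and (9), $|\int\beta E_R\,\nu|\le C_0\Phi(-R)^{1/2}+o(1)$.

*Step 6: Conclusion.* Before the first jump, $\mathbb EQ$ equals $\mathbb E\zeta(0,N)=\mathbb Ef(N+m(1))$, up to an error $C_0\Phi(-R)^{1/2}+o(1)$. By (9), at time $1$ it equals $\mathbb Ef(Z(X_1))$, up to an error of the same form. Summing Steps 4 and 5 and using (9), the quantity to be bounded is at most

$$C_0\Phi(-R)^{1/2}+C_1\sqrt\kappa+o(1)(1+\kappa^{-1/2}),$$

plus a term that vanishes with $h$. Choose $R$, then $\kappa$, then $\varpi$, so that this sum is at most $\varepsilon/2$. These choices fix $\theta$ in terms of $(M,\varepsilon,\mathcal F)$ alone. Finally, choose $n$ as in Step 2 and take $h$ small. ∎

*Proof of Theorem 3.1.*

*Step 1: Rescaling the critic.* Fix $m_0\in(0,1)$. Let $j(\tau)=2\langle\nabla\psi,e\rangle-\|\nabla\psi\|^2$, which is at most $M^2$, and set

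$$\Lambda(\tau)=\Big(m_0^2+\int_0^\tau j_+\Big)^{1/2},\qquad\lambda=\frac{\mathbf 1\{j>0\}}{\Lambda}.$$

Then

$$\Lambda'=\frac{j_+}{2\Lambda}=\lambda\langle\nabla\psi,e\rangle-\tfrac12\lambda^2\|\nabla\psi\|^2\Lambda .$$

So $\Lambda$ solves the equation in (3) for the critic $\lambda\psi$, starting from $m_0$. The solution that starts from $0$ lies between $\Lambda-m_0$ and $\Lambda$.

Replace $\lambda$ by a smooth function with values in $[0,1/m_0]$ that is close to it in $L^1$. The final value $m=m(1)$ then lies in $[\sqrt J-2m_0,\ M+2]$. The critic $\lambda\psi$ has gradient at most $M/m_0$ and amplitude at most $\theta/m_0$.

*Step 2: A Gaussian shift.* Fix $\varepsilon'>0$. The family $\{\mathcal N(m,1):|m|\le M+2\}$ is tight. So there are a finite $\mathcal F\subset C_c^\infty(\mathbb R)$ and a tolerance such that any law matching a member of this family on $\mathcal F$, within that tolerance, is within $\varepsilon'$ of it in bounded-Lipschitz distance. For small $\theta$, Proposition B.5 applied to $\lambda\psi$ gives a stirred process for which the law of $Z(X_1)$ is within $\varepsilon'$ of $\mathcal N(m,1)$ in that distance.

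Choose $b\in[0,1-m_0]$ with $|bm-\sqrt J|\le(M+4)m_0$. Put $Z'=bZ+\sqrt{1-b^2}\,N$, with $N$ independent. The kernel $Z\mapsto Z'$ preserves $\mathcal N(0,1)$ and is $m_0^{-1/2}$-Lipschitz into total variation. Under the stirred law,

$$\mathrm{TV}\big(\operatorname{Law}(Z'),\mathcal N(\sqrt J,1)\big)\le2\varepsilon'm_0^{-1/2}+(M+4)m_0 .$$

Choose $m_0$, then $\varepsilon'$, so that the right side is at most $\varepsilon/2$.

*Step 3: Proof of (i).* Let $q=\mathcal N(\sqrt J,1)K$, where $\mathcal N(0,1)K=p_1$. The kernel that computes $Z'$ from $x$ and then applies $K$ preserves $p_1$. Append it as a jump at time $1$. The final law is within $\varepsilon/2$ of $q$, and Lemma B.2 gives (i).

*Step 4: Proof of (ii).* Let $Y$ be any statistic that is standard normal under $p_1$, and let $K$ be the conditional law of $p_1$ given $Y$. By (i) and data processing, some $u\in\mathcal S$ satisfies $\mathcal K(e+u)\ge\mathrm{KL}(\mathcal N(0,1)\|\rho)$ for a law $\rho$ within the tolerance of (i) of $\mathcal N(\sqrt J,1)$.

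The KL divergence is lower semicontinuous, and $\sqrt J$ lies in the compact interval $[0,M]$. A small enough tolerance, depending only on $M$ and $\varepsilon$, therefore makes the right side at least $J/2-\varepsilon$. ∎

### B.3 Proof of Corollary 3.2

Consider the stirred process that resamples from $p_1$ at time $1$. By Lemma B.2, $\inf_u\mathrm{TV}(\hat p[e+u],p_1)=0$. Lemma B.1(c) then gives $\inf_u\mathcal K(e+u)=0$.

For the upper bound on the supremum, Lemma B.1(a) and (c) give, for every $u\in\mathcal S$,

$$\mathcal K(e+u)=\int_0^1\Big(\langle\nabla\ell,\nabla\varphi\rangle-\tfrac12\|\nabla\ell\|^2-\langle\ell,\operatorname{div}_pv\rangle\Big)d\tau\le\frac12\int_0^1\|\nabla\varphi\|^2d\tau+\exp(M^2/2)\,\theta .$$

For the lower bound,

$$J_e(\varphi)=\int_0^1\big(\|\nabla\varphi\|^2-2\langle\varphi,\operatorname{div}_pv\rangle\big)d\tau\ge\int_0^1\|\nabla\varphi\|^2d\tau-2\theta^2 .$$

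If $J_e(\varphi)\ge0$, apply Theorem 3.1(ii) with $\psi=\varphi$ and tolerance $\varepsilon/2$. Otherwise use $\mathcal K\ge0$. Decreasing $\theta$ completes the proof. ∎

### B.4 Proof of Theorem 4.1

*Proof of (i).* Apply Lemma B.1(a) with $w=1+2\lambda\varphi$, where $\lambda\in[0,1]$ is constant. Since $u$ is orthogonal to $\nabla\varphi$ and to $\nabla\ell$,

$$-\frac d{d\tau}\int pw\ell=\big\langle(1+\lambda)\nabla\varphi+2\lambda\Pi(\varphi u),\ \nabla\ell\big\rangle-\tfrac12\|\nabla\ell\|^2-2\lambda\|\nabla\varphi\|^2+\lambda\mathcal R .\tag{11}$$

After one integration by parts, the remainder is

$$\mathcal R=\int p\varphi\,\big(2\nabla\varphi\cdot\nabla\ell-|\nabla\ell|^2\big)-2\int p\,\ell\,\partial_\tau\varphi+\int\varphi\,\big(\ell\,\Delta p+\nabla p\cdot\nabla\ell\big).$$

The two fields in the first term of (11) are orthogonal, because $\langle\nabla\varphi,\varphi u\rangle=\frac12\langle\nabla(\varphi^2),u\rangle=0$. By Young's inequality, the terms of (11) other than $\lambda\mathcal R$ sum to at most

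$$\tfrac12(1-\lambda)^2\|\nabla\varphi\|^2+2\lambda^2\|\Pi(\varphi u)\|^2 .$$

To bound the remainder, note that $\mathcal K\ge0$ and Lemma B.1(a) give $\int_0^1\|\nabla\ell\|^2d\tau\le4M^2$. Also $\|\ell\|\le\exp(M^2/2)$. Jensen's inequality for the Gaussian mixture $p$ gives $\|\nabla\log p\|^2\le d/t_0$ and $\|\Delta p/p\|^2\le2d/t_0^2$. Hence $\int_0^1|\mathcal R|\,d\tau\le C\delta$.

The quantity $-\int pw\ell$ vanishes at time $0$ and is within $C\delta$ of $\mathcal K(e)$ at time $1$. Therefore

$$\mathcal K(e)\le\tfrac12(1-\lambda)^2G+\tfrac12\lambda^2B+C\delta .$$

Take $\lambda=G/(G+B)$. The second inequality in (i) follows from $B\le4\delta^2S$.

*Proof of (ii).* Write $s=T-\tau$, so that $p_\tau=\mathcal N(0,sI_2)$, and use coordinates $(z,y)$. Put $\rho=B_0/G_0$ and $k=1+\rho/2$. Let $b=b_0s^{-k}$, with $b_0>0$ chosen so that $\int_0^1b^2d\tau=B_0$. With $\iota=b^2/\rho$ and $\alpha=\rho/(2b)$, define

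$$\varphi=\frac{\sqrt{2\iota}}n\cos ny,\qquad u=p^{-1}(-\partial_y,\partial_z)(\alpha p\varphi_y)=-\alpha\Big(\varphi_{yy}-\frac ys\varphi_y,\ \frac zs\varphi_y\Big).$$

The field $u$ is solenoidal. We impose compact support at the end.

*Energies.* We have $\delta_n=O(1/n)$, $S_n=O(n^2)$ and $G_n\to\int\iota\,d\tau=G_0$. Moreover, in $L^2(p)$,

$$\varphi u=\tfrac b2\,(1+\cos2ny,\ 0)+O(1/n).$$

The constant field is a gradient. The field $(\cos2ny,0)$ is within $O(1/n)$ of the solenoidal field $p^{-1}(\partial_y,-\partial_z)\big(p\sin(2ny)/(2n)\big)$. Hence $B_n\to B_0$.

*Limit dynamics.* Let $(z,y)$ now denote the solution of (2), and put $\tilde z=z+2\alpha\varphi=z+O(1/n)$. The terms in $\varphi_{yy}$ cancel in Itô's formula, which leaves

$$dy=\Big[-\frac ys+\Big(1-\frac{\alpha z}s\Big)\varphi_y\Big]d\tau+dB^2,$$

$$d\tilde z=\Big[-\frac zs-\frac{\alpha y}s\varphi_y+2\alpha\Big(1-\frac{\alpha z}s\Big)\varphi_y^2+O(1/n)\Big]d\tau+dB^1+2\alpha\varphi_y\,dB^2 .$$

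These coefficients have linear growth uniformly in $n$. So the processes $(\tilde z,y)$ are tight in $C([0,1];\mathbb R^2)$ and have bounded moments.

For $j=1,2$, Itô's formula for $n^{-2}\exp(ijny)$ shows that the integral of $\exp(ijny_\tau)$ over any time interval is $O(1/n)$ in $L^2$. Approximating the other factors by step functions, we may replace $\varphi_y$ by $0$, and $\varphi_y^2=\iota(1-\cos2ny)$ by $\iota$, in the drift and the quadratic variation of $\tilde z$. The error vanishes in probability.

We have $2\alpha\iota=b$ and $4\alpha^2\iota=\rho$. By the martingale central limit theorem, $z$ converges in law to the solution of

$$dz=(b-kz/s)\,d\tau+\sqrt{1+\rho}\,dB,\qquad z_0\sim\mathcal N(0,T).$$

This solution is Gaussian with variance $s$. Its final mean is $m=t_0^k\int_0^1bs^{-k}d\tau=t_0^kB_0/b_0$. Also

$$B_0=\frac{b_0^2\,(t_0^{-1-\rho}-T^{-1-\rho})}{1+\rho}.$$

Data processing and lower semicontinuity now give

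$$\liminf_n\mathcal K(e_n)\ge\frac{m^2}{2t_0}=\frac{B_0}{2(1+\rho)}\Big(1-(t_0/T)^{1+\rho}\Big),$$

which is the claimed bound.

*Compact support.* Multiply $\varphi$ and the stream function $\alpha p\varphi_y$ by a smooth cutoff at radius $R_n$. The new field $u$ is still solenoidal, and the new process agrees with the old one until it leaves the ball of radius $R_n$. If $R_n$ grows fast enough, the three energies and the final law (in total variation) change by at most $1/n$. All the limits above are then unchanged. ∎
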